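\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\eps{\varepsilon}
\def\Nt{{\rm N}}
\def\st{{\rm st}\,}
\def\Lim{\text{\pounds}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{convention}[theorem]{Convention}

\begin{document}
\title{On the choice of representatives and Lagrange multipliers\\ for flexible functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how far the multiplier theorem of Tran and van den Berg for imprecise objectives can be improved so as to give the multiplier as a function of the level of the constraint. Functions are those definable in Internal Set Theory by bounded formulas with internal parameters. We prove that all flexible functions with a given neutrix have a representative if and only if this neutrix is a galaxy or a countable halo. If the derivatives of the objective have a given neutrix of infinitesimals which is stable for itself, the same condition decides whether the multipliers can always be chosen as a function of the level. The counterexample has a standard analytic constraint, explicit minimizers, and an objective with an external representative.
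\end{abstract}

\section{Introduction}

A Lagrange multiplier is the marginal price of a constraint $g=c$, and in sensitivity analysis one follows this price while the level $c$ varies. Tran and van den Berg \cite[Theorem 9.1]{TB} give a multiplier rule at a single level for an objective which is a \emph{flexible function}. The values of such a function are cosets of \emph{neutrices}, the convex additive subgroups of the nonstandard reals. The multiplier is then determined only up to a neutrix, so a price function $c\mapsto\lambda(c)$ requires a choice at every level. The Axiom of Choice does not supply it, because the cosets are external. Our Main Theorem (Theorem \ref{main}) gives conditions under which the choice is possible, and an example which shows where this improvement of the rule stops.

The same difficulty lies at the base of the theory. A \emph{representative} of a flexible function $F$ is a real function $f$, possibly external, with $f(x)\in F(x)$ for all $x$. Its existence is a standing assumption in \cite[Convention 2.13]{TB}. Call a neutrix \emph{tame} if it is a galaxy or a countable halo, and \emph{wild} otherwise. We show that the assumption is automatic when the values have tame neutrices, and that for \emph{every} wild neutrix it fails for some flexible function with that neutrix (Theorem \ref{dichotomy}). The neutrices of everyday asymptotics are tame. A natural wild neutrix consists of the numbers whose absolute value is below $s(\omega)$ for every standard positive sequence $s$, where $\omega$ is a fixed unlimited integer.

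Assuming that the objective has a representative does not remove the difficulty, for the outer derivative of \cite{TB} may destroy this property. For every wild neutrix $N$ of infinitesimals which is stable for itself, we construct one objective, with an external representative, for the constraint $x+e^y=c$. At every level $c\in[1,2]$ the point $(0,\ln c)$ satisfies all hypotheses of the multiplier rule, and the multipliers form a coset of $N$. Yet no function selects a multiplier at every level. The example is exactly at the threshold: if the Lagrange equations are relaxed to any neutrix strictly larger than $N$, a selection exists.

The closest earlier results known to us are those of Dinis, Tran and van den Berg \cite[Section 2]{DTB}. They show that a definable real sequence is pieced together from internal sequences, an idea used in Lemma \ref{criterion}. They also obtain partial choice sequences for flexible sequences, valid on cofinal sets of indices. Uniformization for sets built from internal sets by countable operations was studied by Keisler, Kunen, Miller and Leth \cite{KKML}. Here the sections are cosets of one convex group, and the obstruction is necessarily uncountable. It comes from a path without upper bound in an ultraproduct of trees, a phenomenon analysed by Malliaris and Shelah \cite{MS} as the failure of ``treetops''. We claim no novelty for the existence of such ultrafilters, and give a direct construction of the one we need. It uses finite trees as in Tennenbaum's forcing \cite{Ten}, and a maximal ideal in the spirit of \cite[Chapter VI]{Sh}.

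Section \ref{prel} fixes the terminology and describes the wild neutrices. Section \ref{sectame} constructs representatives in the tame case. The ultrafilter is obtained in Section \ref{secultra}, and leads in Section \ref{secwild} to a flexible function without representative. Section \ref{secder} treats derivatives. The Main Theorem is stated and proved in Section \ref{seclag}.

We work in Nelson's theory $IST$ \cite{Nelson}, with the external sets used in \cite{TB,DTB}; see \cite{DB,KR} for background. Thus our negative results exclude every function given by a bounded formula, whatever its internal parameters. They do not concern undefinable selections made from outside a model.

\section{Preliminaries}\label{prel}

\subsection{External sets}

\begin{convention}\label{conv}
All sets and functions, internal or external, are defined by formulas of $IST$ whose variables and parameters range over standard sets. The parameters need not be standard. The dimension of $\R^n$ is standard.
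\end{convention}

By Nelson's Reduction Algorithm (see \cite[Section 2]{DTB}), every such set has the form
\begin{equation}\label{normal}
\bigcup_{\st u\in U}H_u,\qquad H_u=\bigcap_{\st v\in V}I_{uv},
\end{equation}
with $U,V$ standard and $(I_{uv})$ an internal family. A \emph{halo} is the intersection, and a \emph{galaxy} the union, of the members with standard index of an internal family; we count internal sets as both. Replacing $V$ by the set of its finite subsets, we always take the intersections in \eqref{normal} to be \emph{directed}: for standard $v,v'$ there is a standard $v''$ with $I_{uv''}\subseteq I_{uv}\cap I_{uv'}$.

Besides Transfer, Idealization and Standardization, we use the following familiar consequences. Here $J,Y$ are standard sets and $P$ may be external.
\begin{enumerate}[(P1)]
\item If a directed halo $\bigcap_{\st v}I_v$ is contained in a galaxy $G$, then $I_v\subseteq G$ for some standard $v$. Otherwise Idealization would give a point of the halo outside $G$.
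\item If for every standard $j\in J$ there is a standard $y\in Y$ with $P(j,y)$, then a standard map $J\to Y$ provides such a $y$ for every standard $j$. If a standard element of a standard well-ordered set has a property, there is a least standard element with this property.
\item (Saturation, see \cite[Section 2]{DTB}.) If for every standard $j\in J$ there is $y\in Y$ with $P(j,y)$, then an internal map $J\to Y$ provides such a $y$ for every standard $j$.
\end{enumerate}

\subsection{Tame and wild neutrices}

A \emph{neutrix} is a convex subgroup $N\neq\R$ of $(\R,+)$. Examples are the infinitesimals $\oslash$ and the limited numbers $\Lim$. We write $t>N$ if $t$ is positive and $t\notin N$. An \emph{external number} is a coset $\xi=b+N$, and $\Nt(\xi)=N$ is its neutrix. It is \emph{zeroless} if $0\notin\xi$. Operations are Minkowski operations.

As in \cite{TB}, a neutrix $L$ is \emph{stable} for $M$ if it contains every $t$ with $tM\subsetneq M$. Since neutrices are ordered by inclusion, $N$ is stable for itself if and only if $N/h\subseteq N$ for all $h\notin N$. In this case
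\begin{equation}\label{stable}
N/h=N\qquad\text{whenever } N<|h|\le1 .
\end{equation}

\begin{definition}
A neutrix is a \emph{countable halo} if it equals $\bigcap_{\st n\in\N}[-e_n,e_n]$, and a \emph{countable galaxy} if it equals $\bigcup_{\st n\in\N}[-e_n,e_n]$, for an internal sequence of numbers $e_n\ge0$. It is \emph{tame} if it is a galaxy (countable or not) or a countable halo. Otherwise it is \emph{wild}.
\end{definition}

\begin{example}\label{Somega}
Let $\omega\in\N$ be unlimited, and put
\[
S_\omega=\bigcap_{\st s:\N\to(0,\infty)}[-s(\omega),s(\omega)].
\]
This is a neutrix contained in $\oslash$. It is stable for itself: if $|h|>s(\omega)$ and $x\in S_\omega$, then $|x|\le s(\omega)s'(\omega)$, so $|x/h|\le s'(\omega)$, for all standard $s'$.

For standard $s$ we have $s(\omega)\notin S_\omega$, because $s/2$ is standard. By (P1), $S_\omega$ is therefore not a galaxy. Suppose it equals $\bigcap_{\st n}[-e_n,e_n]$. By (P1) and (P2) there is a standard sequence $(s_n)$ of positive sequences with $s_n(\omega)\le e_n$ for standard $n$. Then $s(k)=\min_{n\le k}s_n(k)$ is a standard positive sequence with $s(\omega)\in S_\omega$, a contradiction. So $S_\omega$ is wild.
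\end{example}

\begin{lemma}\label{scale}
Let $N$ be wild and $r>N$. There are a standard regular uncountable cardinal $\kappa$ and an internal family $(\eps_\alpha)_{\alpha<\kappa}$ in $(0,r]$ such that
\[
N=\bigcap_{\st\alpha<\kappa}[-\eps_\alpha,\eps_\alpha],\qquad
\eps_\beta/\eps_\alpha\in\oslash\quad\text{for standard }\alpha<\beta<\kappa .
\]
\end{lemma}

We call such a family a \emph{scale} for $N$. Note that $\eps_\alpha>N$ for standard $\alpha$.

\begin{proof}
Write $N$ in the form \eqref{normal}. Suppose each $H_u$ with $u$ standard lies in an interval $[-t,t]$ with $t\in N$. By (P1) we then have $H_u\subseteq I_{uv}\subseteq N$ for some standard $v$. Standardizing the set of pairs $(u,v)$ with $I_{uv}\subseteq N$ shows that $N$ is a galaxy, which is excluded. So we may fix a standard $u$ such that $H_u$ lies in no such interval.

Let $r_v=\min(r,\sup\{|y|:y\in I_{uv}\})$ when this is positive, and $r_v=r$ otherwise. For standard $v$ we have $r_v>N$. By (P1), for every $t>N$ there is a standard $v$ with $r_v\le t$. Let $\preceq$ be the standard relation on $V$ such that, for standard $v,v'$, we have $v\preceq v'$ exactly when $r_{v'}/r_v$ is limited. By Transfer it is a total preorder.

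If it has a greatest element, it has a standard one $v$. Then $N=r_v\oslash$ is a countable halo, which is excluded. Hence there is a strictly increasing cofinal sequence $(v_\alpha)_{\alpha<\kappa}$, with $\kappa$ an infinite regular cardinal, and by Transfer we may take it standard. The numbers $\eps_\alpha=r_{v_\alpha}$ have the two displayed properties. Finally $\kappa$ is uncountable, since $N$ is not a countable halo.
\end{proof}

\subsection{Flexible functions and their limits}

A \emph{flexible function} $F$ on $X\subseteq\R^n$ is given by a subset of $X\times\R$ whose sections $F(x)$ are external numbers. A \emph{representative} is a function $f:X\to\R$ with $f(x)\in F(x)$ for all $x\in X$. Convention \ref{conv} applies to both. Real functions are flexible functions with neutrix $\{0\}$.

We recall the limits of \cite[Section 4]{TB}. A flexible function $D$ \emph{approaches} $\ell+K$ as $h\to M$ if for every $\eta>K$ there is $\delta>M$ such that $D(h)$ is defined and contained in $(\ell-\eta,\ell+\eta)$ for $M<|h|<\delta$. The \emph{outer limit} is the smallest external number approached. For two variables and neutrices $M_1,M_2$ one takes $\delta_i>M_i$. The condition $0<|h_i|<\delta_i$ $(i=1,2)$ gives the \emph{inner limit}, and the condition $M_1<|h_1|<\delta_1$, $|h_2|<\delta_2$ gives the \emph{mixed limit}. The \emph{$M$-derivative} of $F$ at $c$ is the outer limit of $(F(c+h)-F(c))/h$ as $h\to M$. Partial derivatives are defined likewise.

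\begin{remark}\label{limits}
(a) If $D$ approaches both $\ell+K$ and $\ell'+K'$, with $K\subseteq K'$, then $|\ell-\ell'|<2\eta$ for all $\eta>K'$. Hence $\ell+K\subseteq\ell'+K'$. So $\ell+K$ is the limit as soon as it is approached and no external number with a smaller neutrix is. The latter holds if the values of $D$ have neutrix $K$, for a coset of $K$ fits in no interval of length $2\eta$ with $0<\eta\in K$. This applies to all three kinds of limit.

(b) If $D$ depends on a parameter, its limit is a flexible function of that parameter. Indeed, for $z\in\R$ let $\Omega_z$ be the set of $\eta>0$ such that, for every standard $n\ge1$, there is $\delta>M$ with $D(h)\subseteq(z-\eta/n,z+\eta/n)$ for $M<|h|<\delta$. Then $K_z=\{y:|y|\notin\Omega_z\}$ is a convex group, and $z+K$ is approached exactly when $K\supseteq K_z$. So the limit is $\bigcap_z(z+K_z)$, which is given by a bounded formula.
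\end{remark}

\section{Representatives for tame neutrices}\label{sectame}

\begin{definition}
A \emph{list} is an internal map $\varphi:J\times\R^n\to\R$, with $J$ standard. It \emph{meets} a flexible function $F$ at $x$ if $\varphi(j,x)\in F(x)$ for some standard $j\in J$.
\end{definition}

Two lists can be merged by taking the disjoint union of their index sets.

\begin{proposition}\label{tame}
For every flexible function $F$ there is a list which meets $F$ at every point $x$ where $\Nt(F(x))$ is tame.
\end{proposition}

\begin{proof}
Write the graph of $F$ in the form \eqref{normal}, with sections $H_u(x)$ and $I_{uv}(x)$. Fix an unlimited $\omega\in\N$, and a standard map $\chi$ with $\chi(S)\in S$ for all non-empty internal $S\subseteq\R$. Let $J=U\times V^{\N}$ and
\[
\varphi((u,s),x)=\chi\Big(\bigcap_{i\le k}I_{u,s(i)}(x)\Big),
\]
where $k\le\omega$ is the largest integer for which the intersection is non-empty. If there is none, let the value be $0$. This map is internal.

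Given $x$, choose a standard $u$ with $\emptyset\ne H_u(x)\subseteq F(x)$. If $\Nt(F(x))$ is a galaxy, (P1) gives a standard $v$ with $I_{uv}(x)\subseteq F(x)$. Then the constant sequence $s=v$ satisfies $\varphi((u,s),x)\in F(x)$.

If $\Nt(F(x))$ is a countable halo, write $F(x)=\bigcap_{\st i}[b-e_i,b+e_i]$. By (P1) and (P2) there is a standard $s\in V^\N$ with $I_{u,s(i)}(x)\subseteq[b-e_i,b+e_i]$ for all standard $i$. These sets all contain $H_u(x)$, so the integer $k$ is unlimited. Hence $\varphi((u,s),x)$ belongs to each of them, and thus to $F(x)$.
\end{proof}

\begin{lemma}\label{criterion}
A flexible function has a representative if and only if some list meets it at every point of its domain.
\end{lemma}

\begin{proof}
If $f$ is a representative, apply Proposition \ref{tame} to $f$, whose neutrix $\{0\}$ is tame. Conversely, let $\varphi$ meet $F$ everywhere, and fix a standard well-ordering of $J$. Put $f(x)=\varphi(j,x)$, where $j$ is the least standard index with $\varphi(j,x)\in F(x)$. It exists by (P2), and this is a definition by a bounded formula.
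\end{proof}

\section{An ultrafilter on finite forests}\label{secultra}

This section is classical set theory. Let $\kappa$ be a regular uncountable cardinal. A \emph{forest} $q$ consists of a finite set $W_q\subseteq\kappa$ and a strict partial order $<_q$ on $W_q$, such that $\alpha<_q\beta$ implies $\alpha<\beta$, and the predecessors of each element are linearly ordered. A \emph{chain} of $q$ is a subset of $W_q$ which is linearly ordered by $<_q$. Let $\mathcal T$ be the set of forests.

\begin{lemma}\label{ultra}
There is an ultrafilter $\mathcal U$ on $\mathcal T$ with the following properties.
\begin{enumerate}[(a)]
\item $\{q:\alpha<_q\beta\}\in\mathcal U$ for all $\alpha<\beta<\kappa$.
\item If $C_q$ is a chain of $q$ for each $q\in\mathcal T$, then $\{q:\alpha\notin C_q\}\in\mathcal U$ for some $\alpha<\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{cone} $[q]$ is the set of forests $q'$ such that $W_q\subseteq W_{q'}$ and $<_{q'}$ restricts to $<_q$. By Zorn's Lemma there is an ideal $\mathcal I$ of subsets of $\mathcal T$ which is maximal among those containing no cone. If $B\notin\mathcal I$, then $\{S:S\setminus B\in\mathcal I\}$ is a larger ideal. Hence
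\begin{equation}\label{cone}
B\notin\mathcal I\ \Longrightarrow\ [q]\setminus B\in\mathcal I\ \text{ for some }q.
\end{equation}
A finite intersection of sets from (a) contains the cone of a linearly ordered forest, so it is not in $\mathcal I$. Therefore some ultrafilter $\mathcal U$ satisfies (a) and is disjoint from $\mathcal I$.

Suppose (b) fails for $(C_q)$. Then $B_\alpha=\{q:\alpha\in C_q\}\in\mathcal U$ for all $\alpha$. By \eqref{cone} choose $q_\alpha$ with $[q_\alpha]\setminus B_\alpha\in\mathcal I$, and write $W_\alpha$ for its set of nodes. Adding an isolated node only shrinks the cone, so we may assume $\alpha\in W_\alpha$.

For a limit ordinal $\alpha>0$ the finite set $W_\alpha\cap\alpha$ is bounded below $\alpha$. By Fodor's Lemma there is a common bound on a stationary set. Fewer than $\kappa$ forests have all their nodes below this bound. So on an unbounded set $S\subseteq\kappa$ the restriction of $q_\alpha$ to $W_\alpha\cap\alpha$ is one fixed forest $q^*$.

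Take $\alpha<\beta$ in $S$ with $W_\alpha\subseteq\beta$. Then $W_\alpha\cap W_\beta=W_{q^*}$ is an initial segment of both node sets, and the two orders agree on it. Let $q$ be the union of $q_\alpha$ and $q_\beta$. Every node keeps exactly its former predecessors, so $q$ is a forest and $[q]\subseteq[q_\alpha]\cap[q_\beta]$. Since $\alpha\notin W_\beta$, the nodes $\alpha,\beta$ are incomparable in every member of $[q]$. Thus $[q]\cap B_\alpha\cap B_\beta=\emptyset$, and
\[
[q]\subseteq([q_\alpha]\setminus B_\alpha)\cup([q_\beta]\setminus B_\beta)\in\mathcal I .
\]
This is a contradiction.
\end{proof}

\section{A flexible function without representative}\label{secwild}

We place each standard forest on the real line so that the nodes close to any given point form a chain. A representative would then produce chains which Lemma \ref{ultra} forbids.

\begin{proposition}\label{wild}
Let $N$ be wild, with scale $(\eps_\alpha)_{\alpha<\kappa}$, and let $\nu>0$ be unlimited. There are an integer $m\le\nu$ and a family of real numbers $\tau(k,\alpha)$, for $1\le k\le m$ and standard $\alpha<\kappa$, such that
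\begin{equation}\label{cauchy}
|\tau(k,0)|\le10\eps_0,\qquad|\tau(k,\alpha)-\tau(k,\beta)|\le\eps_\alpha\quad(\alpha<\beta),
\end{equation}
and such that
\begin{equation}\label{Phi}
\Phi(k)=\bigcap_{\st\alpha<\kappa}\big[\tau(k,\alpha)-2\eps_\alpha,\ \tau(k,\alpha)+2\eps_\alpha\big]
\end{equation}
is a flexible function with constant neutrix $N$ and without representative.
\end{proposition}

\begin{proof}
Firstly, we construct $\Phi$. Define an internal map $t:\mathcal T\times\kappa\to\R$ by
\[
t(q,\alpha)=10\sum_{\gamma\le_q\alpha}\eps_\gamma\quad\text{if }\alpha\in W_q,\qquad t(q,\alpha)=0\quad\text{otherwise}.
\]
Let $q$ be standard. Then $W_q$ has a standard number of elements, all standard. For $\alpha<\beta$ in $W_q$ we have
\begin{equation}\label{distance}
|t(q,\alpha)-t(q,\beta)|\le\eps_\alpha\ \text{ if }\alpha<_q\beta,\qquad
|t(q,\alpha)-t(q,\beta)|>9\eps_\alpha\ \text{ otherwise}.
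\end{equation}
Indeed, in the first case the difference involves only indices $\gamma>\alpha$, so it lies in $\eps_\alpha\oslash$. In the second case the least index $\gamma$ which occurs in exactly one of the sums satisfies $\gamma\le\alpha$, and the difference lies in $\pm10\eps_\gamma(1+\oslash)$.

By Idealization there are distinct forests $q_1,\dots,q_m$, with $m\le\nu$, which include all standard forests. Call $k$ \emph{coherent} if $|t(q_k,\alpha)-t(q_k,\beta)|\le\eps_\alpha$ for all standard $\alpha<\beta$. Put $\tau(k,\alpha)=t(q_k,\alpha)$ if $k$ is coherent, and $\tau(k,\alpha)=0$ otherwise. Then \eqref{cauchy} holds.

For each $k$ there is $b\in\R$ with $|b-\tau(k,\alpha)|\le\eps_\alpha$ for all standard $\alpha$. For incoherent $k$ take $b=0$. For coherent $k$ use Idealization: on a standard finite set of indices with maximum $\beta$, the number $t(q_k,\beta)$ will do. Now
\[
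b+N\subseteq\Phi(k)\subseteq b+\bigcap_{\st\alpha}[-3\eps_\alpha,3\eps_\alpha]=b+N .
\]
So $\Phi$ is a flexible function with neutrix $N$.

Secondly, let $\varphi:J\times\R\to\R$ be any list. By Lemma \ref{criterion} it suffices to find $k$ at which $\varphi$ does not meet $\Phi$. For a standard forest $q$, let $k(q)$ be its position in $q_1,\dots,q_m$. By Standardization there is a standard set $C\subseteq J\times\mathcal T\times\kappa$ whose standard elements are the standard triples $(j,q,\alpha)$ with
\[
\alpha\in W_q\quad\text{and}\quad|\varphi(j,k(q))-t(q,\alpha)|\le2\eps_\alpha .
\]
If $(j,q,\alpha)$ and $(j,q,\beta)$ are standard elements of $C$ with $\alpha<\beta$, then $|t(q,\alpha)-t(q,\beta)|\le4\eps_\alpha$. Hence $\alpha<_q\beta$ by \eqref{distance}. By Transfer, every section $C_{j,q}$ is a chain of $q$. By Lemma \ref{ultra} and Transfer, there are a standard ultrafilter $\mathcal U$ with property (a) and a standard map $\sigma:J\to\kappa$ such that
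\[
\{q:\sigma(j)\in W_q\setminus C_{j,q}\}\in\mathcal U\qquad(j\in J).
\]
Here we used that $\{q:\alpha\in W_q\}\in\mathcal U$ for every $\alpha$, by (a).

Finally, consider for $(j,\alpha,\beta)\in J\times\kappa\times\kappa$ the following internal condition on $k\in\{1,\dots,m\}$:
\begin{equation}\label{escape}
\big(\alpha<\beta\Rightarrow|t(q_k,\alpha)-t(q_k,\beta)|\le\eps_\alpha\big)
\quad\text{and}\quad
|\varphi(j,k)-t(q_k,\sigma(j))|>2\eps_{\sigma(j)} .
\end{equation}
Let $Z$ be a standard finite set of triples. Consider the forests $q$ such that, for all $(j,\alpha,\beta)\in Z$, we have $\sigma(j)\in W_q\setminus C_{j,q}$, and $\alpha<_q\beta$ if $\alpha<\beta$. They form a standard member of $\mathcal U$, which therefore has a standard element $q$. By \eqref{distance} and the definition of $C$, the index $k(q)$ satisfies \eqref{escape} for all triples in $Z$.

By Idealization, a single $k$ satisfies \eqref{escape} for all standard triples. This $k$ is coherent, and $\varphi(j,k)\notin\Phi(k)$ for every standard $j$.
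\end{proof}

\begin{theorem}\label{dichotomy}
\begin{enumerate}[(a)]
\item A flexible function whose values all have tame neutrices has a representative.
\item Let $N$ be a neutrix. Every flexible function with constant neutrix $N$ has a representative if and only if $N$ is tame.
\item If $F$ has constant neutrix $N$, then $F+N'$ has a representative for every neutrix $N'\supsetneq N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{tame} and Lemma \ref{criterion}. Part (b) follows from (a), Lemma \ref{scale} and Proposition \ref{wild}. For (c), take $t\in N'$ with $t>N$. Then $N\subseteq t\Lim\subseteq N'$, and (a) applies to $F+t\Lim$, because $t\Lim$ is a galaxy.
\end{proof}

\begin{example}
The sets $\Phi(k)$ are the solution sets of a family of convex problems with a real-valued objective. For standard $\alpha$ put
\[
T_\alpha(k,x)=\eps_\alpha\max\big(0,\,|x-\tau(k,\alpha)|-2\eps_\alpha\big),\qquad f(k,x)=\max_{\st\alpha}T_\alpha(k,x).
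\]
The maximum is attained. For $x\in\Phi(k)$ all terms vanish. Otherwise let $\alpha$ be the least standard index with $T_\alpha>0$, and let $d=|x-\tau(k,\alpha+1)|$. By \eqref{cauchy} we have $d>\eps_\alpha$, and $T_\beta\le2d\eps_\beta<d\eps_{\alpha+1}/2\le T_{\alpha+1}$ for standard $\beta>\alpha+1$. Thus $f(k,\cdot)$ is convex and non-negative, with zero set $\Phi(k)$. Each problem $\min_xf(k,x)$ has exact minimizers, but no function selects one for every $k$.
\end{example}

\section{Representatives of neutrix-derivatives}\label{secder}

Outer limits along non-zero countable halos and galaxies preserve the existence of representatives, even if the limits have wild neutrices.

\begin{proposition}\label{countable}
Let $M\ne\{0\}$ be a countable halo or a countable galaxy. Let $G$ be a flexible function on $C\subseteq\R$, and let $D$ be a real function such that $D(c,h)$ approaches $G(c)$ as $h\to M$, for every $c\in C$. Then $G$ has a representative.
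\end{proposition}

\begin{proof}
Let $(e_n)$ be the sequence defining $M$. By Lemma \ref{criterion} there is a list $\psi$ such that every value $D(c,h)$ equals $\psi(j,c,h)$ for some standard $j$. We claim that the list $((j,n),c)\mapsto\psi(j,c,e_n)$ meets $G$ wherever $\Nt(G(c))$ is wild. Merging it with the list of Proposition \ref{tame} and applying Lemma \ref{criterion} then ends the proof.

Suppose the claim fails at $c$. Take $b\in G(c)$ and a scale $(\eps_\alpha)_{\alpha<\kappa}$ for $\Nt(G(c))$. By (P2) there is a standard map $(j,n)\mapsto\alpha(j,n)$ with $|\psi(j,c,e_n)-b|>\eps_{\alpha(j,n)}$ for standard $j,n$. As $\kappa$ is regular and uncountable, $\sigma(j)=\sup_n\alpha(j,n)$ is a standard map into $\kappa$, and
\begin{equation}\label{far}
|\psi(j,c,e_n)-b|>\eps_{\sigma(j)}\qquad\text{for all standard }j,n.
\end{equation}

Let $M$ be a countable halo. Then $e_n>M$ for standard $n$, and every $\delta>M$ exceeds one of these numbers. Choose a standard sequence $(j_n)$ with $D(c,e_n)=\psi(j_n,c,e_n)$ whenever $n$ is standard and the left side is defined. By \eqref{far} all these values are at distance more than $\eps_\beta$ from $b$, where $\beta=\sup_n\sigma(j_n)<\kappa$ is standard. This contradicts the fact that $D(c,h)$ approaches $G(c)$.

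Let $M$ be a countable galaxy. By (P3) there is an internal family $(\delta_j)$ such that, for standard $j$, we have $\delta_j>M$ and $|D(c,h)-b|<\eps_{\sigma(j)}$ for $M<h<\delta_j$. Consider the conditions
\[
e_n\le h<\delta_j,\qquad|\psi(j,c,h)-b|>\eps_{\sigma(j)} .
\]
For a standard finite set of pairs $(j,n)$ they are satisfied by the largest $e_n$ involved, by \eqref{far}. By Idealization some $h$ satisfies them for all standard pairs. Then $h>M$, so $D(c,h)$ is defined and differs from $\psi(j,c,h)$ for every standard $j$. This contradicts the choice of $\psi$.
\end{proof}

For wild neutrices the conclusion may fail. The following function has the numbers $\tau(k,\alpha)$ as its slopes at successively smaller distances from a point. It vanishes on the coset of $N$ through that point, which the outer derivative never inspects.

\begin{proposition}\label{primitive}
Let $N\subseteq\oslash$ be wild and stable for itself, and let $N<r\le1$. There is a function $w:\R\to\R$ with the following properties.
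\begin{enumerate}[(a)]
\item For every $c\in\R$ there is $\ell\in\oslash$ such that, for every $\eta>N$, there is $\delta>N$ with
\begin{equation}\label{expansion}
w(c+s)-w(c)-\ell s\in[-\eta|s|,\eta|s|]+N\qquad(|s|<\delta).
\end{equation}
\item The flexible function $w+N$ has at each $c$ the $N$-derivative $\Lambda(c)=\ell+N$, with $\ell$ as in (a). The function $\Lambda$ has no representative on any closed interval of length $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{stable} we have $r^2>N$. Take a scale for $N$ with $\eps_0\le r^2$. Omitting its first term, we may assume $\eps_0\in\oslash$. Apply Proposition \ref{wild} with $\nu=\eps_0^{-1/2}$, so that $m\eps_0\le r$. Extend $\tau$ and $\Phi$ to $k\in\Z$ with period $m$. By \eqref{cauchy} and \eqref{Phi}, all $\tau(k,\alpha)$ and all elements of $\Phi(k)$ are infinitesimal.

Put $c_k=k\eps_0$. The sets $c_k+\eps_0\oslash$ are pairwise disjoint. For $h\notin N$, let $\alpha(h)$ be the least standard $\alpha$ with $\eps_\alpha/h\in\oslash$. Define
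\[
w(c)=\begin{cases}\tau(k,\alpha(h))\,h&\text{if }c=c_k+h\text{ with }k\in\Z,\ h\in\eps_0\oslash\setminus N,\\ 0&\text{otherwise.}\end{cases}
\]

(a) If $c$ lies in none of the sets $c_k+\eps_0\oslash$, then $w$ vanishes on $[c-\eps_1,c+\eps_1]$, and we take $\ell=0$. If $c=c_k+h$ with $h\in\eps_0\oslash\setminus N$, then $\alpha(h+s)=\alpha(h)$ for $|s|<|h|/2$. So the left side of \eqref{expansion} vanishes for these $s$ if $\ell=\tau(k,\alpha(h))$.

There remains the case $c\in c_k+N$, where $w(c)=0$. Take any $\ell\in\Phi(k)$. Given $\eta>N$, choose a standard $\beta\ge1$ with $2\eps_\beta\le\eta$, and let $|s|<\delta=\eps_\beta$. If $s\in N$, then $w(c+s)=0$ and $\ell s\in N$. If $s\notin N$, put $h=c+s-c_k\in s+N$. Then $N<|h|<2\eps_\beta$, so $h\in\eps_0\oslash$ and $\alpha(h)>\beta$. With $\theta=\tau(k,\alpha(h))$ we have $|\theta-\ell|\le2\eps_{\alpha(h)}\le\eta$, and
\[
w(c+s)-\ell s=(\theta-\ell)s+\theta(h-s)\in[-\eta|s|,\eta|s|]+N .
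\]

(b) Divide \eqref{expansion} by $s$, for $N<|s|<\min(\delta,1)$. By \eqref{stable} the difference quotients of $w+N$ have neutrix $N$ and approach $\ell+N$. By Remark \ref{limits} this is the derivative. In particular $\Lambda(c_k)=\Phi(k)$. A closed interval of length $r$ contains $m$ consecutive points $c_k$, so a representative of $\Lambda$ on it would give a representative of $\Phi$.
\end{proof}

\section{Lagrange multipliers}\label{seclag}

Let $M,N$ be neutrices, $F$ a flexible function of two variables which has a representative, and $g$ an internal function of class $C^1$. We consider the problems
\begin{equation}\label{problem}
\min F(x,y)\quad\text{subject to}\quad g(x,y)=c .
\end{equation}
At a feasible point $p$, write $F_x$ for the partial $M$-derivative of $F$ in $x$, and $F_y$ for its partial $N$-derivative in $y$. Write $g_x,g_y$ for the ordinary partial derivatives of $g$, and $\gamma_x,\gamma_y$ for their inner limits at $p$ with respect to $(M,N)$. The hypotheses of \cite[Theorems 8.1 and 9.1]{TB} are as follows. They refer to a box around $p$, with half-sides $\delta_1>M$ and $\delta_2>N$, on which $F$ and $g$ are defined.
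\begin{enumerate}[(H1)]
\item The partial $N$-derivative of $g$ in $y$ at $p$ is zeroless, and $N$ is stable for its neutrix $A$. At each point of the box, $g$ and $g_y$ approach their value plus $A$ in the inner sense. Moreover $\gamma_x,\gamma_y$ are zeroless and $(\gamma_x/\gamma_y)M\subseteq N$.
\item $F$ is strongly differentiable with respect to $x$ at $p$. That is, $F_x,F_y$ exist, and for $p+h\ne p$ in the box
\[
F(p+h)-F(p)-F_xh_1-F_yh_2=E_1(h)h_1+E_2(h)h_2,
\]
where the flexible functions $E_1,E_2$ have mixed limits $\Nt(F_x)$ and $\Nt(F_y)$.
\item The neutrix $L=\Nt(F_x)+\Nt\big((\gamma_x/\gamma_y)F_y\big)$ is stable for $M$ and contains $\Nt(F(p))$. The point $p$ is an $L$-minimizer: for feasible $z$ in the box, every element of $F(z)$ is at least some element of $F(p)+L$.
\end{enumerate}
The conclusion of \cite[Theorem 9.1]{TB} is the existence of a \emph{multiplier}, a number $\lambda\in\R$ with
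\begin{equation}\label{lagrange}
F_x-\lambda g_x(p)\subseteq L,\qquad F_y-\lambda g_y(p)=\Nt(F_y).
\end{equation}

\begin{definition}
A \emph{Lagrange family} consists of $M,N,F,g$ as above, a set $C\subseteq\R$, and a function $p:C\to\R^2$ such that, for every $c\in C$, the point $p(c)$ is feasible for \eqref{problem}, satisfies (H1)--(H3), and has a multiplier. A \emph{multiplier function} is a function $\lambda:C\to\R$ such that $\lambda(c)$ is a multiplier at $p(c)$ for every $c\in C$.
\end{definition}

Existence at each single level is part of the definition. Thus only the choice is in question, and the proof below does not use \cite[Theorem 9.1]{TB}.

\begin{theorem}[Main Theorem]\label{main}
\begin{enumerate}[(a)]
\item A Lagrange family has a multiplier function if $\Nt(F_y)$ is tame at every level. It also has one if $N$ is a non-zero countable halo or a non-zero countable galaxy.
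\item Let $N\subseteq\oslash$ be wild and stable for itself, and let $N<r\le1$. There is a Lagrange family with
\[
M=N,\qquad g(x,y)=x+e^y,\qquad C=[1,2],\qquad p(c)=(0,\ln c),
\]
in which $F$ has constant neutrix $N$ and $\Nt(F_x)=\Nt(F_y)=L=N$ at every level, and which has no multiplier function on any closed subinterval of length $r$.
\item For the family in (b) and every neutrix $N'\supsetneq N$, there is a function $\lambda:C\to\R$ for which both left sides in \eqref{lagrange} are contained in $N'$ at every level.
\end{enumerate}
In particular, let $K\subseteq\oslash$ be a neutrix which is stable for itself. Then every Lagrange family with $\Nt(F_y)=K$ at all levels has a multiplier function if and only if $K$ is a galaxy or a countable halo.
\end{theorem}

\begin{proof}
(a) Fix a level. By continuity $g_x(p)\in\gamma_x$ and $g_y(p)\in\gamma_y$, so $g_y(p)\ne0$. The second condition in \eqref{lagrange} says that $\lambda\in F_y/g_y(p)$. If $\lambda$ lies in this set and $\lambda_0$ is a multiplier, then
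\[
(\lambda-\lambda_0)g_x(p)\in\frac{g_x(p)}{g_y(p)}\Nt(F_y)\subseteq\Nt\Big(\frac{\gamma_x}{\gamma_y}F_y\Big)\subseteq L .
\]
So $\lambda$ satisfies the first condition too, and the set of multipliers is $F_y/g_y(p)$. It therefore suffices to find a representative of the flexible function $c\mapsto F_y(p(c))$.

Under the first assumption Theorem \ref{dichotomy}(a) gives one. Under the second, let $f$ be a representative of $F$, and apply Proposition \ref{countable} to $D(c,h)=\big(f(p(c)+(0,h))-f(p(c))\big)/h$.

(b) Take $w$ from Proposition \ref{primitive}, and put
\begin{equation}\label{objective}
F(x,y)=x^2+w(x+e^y)+N .
\end{equation}
It has the representative $x^2+w(x+e^y)$. Fix $c\in[1,2]$, let $p=(0,\ln c)$, and let $\ell$ be as in \eqref{expansion}. We use the box with half-sides $1/2$, and write $\|h\|=|h_1|+|h_2|$.

Firstly, we verify (H1). The quotient $d(h)=c(e^h-1)/h$ approaches $c+N$ as $h\to N$. Since $d(h)-d(-h)\ge h$ for $h>0$, it approaches no external number with a smaller neutrix. So the partial $N$-derivative of $g$ in $y$ is $c+N$. It is zeroless, and $A=N$. The functions $g$ and $g_y$ are Lipschitz on the box with a standard constant, which gives the required continuity. Further $\gamma_x=1$ and $\gamma_y=c+N$, the latter because $h\mapsto ce^h$ maps $N$ onto $c+N$. Hence $\gamma_x/\gamma_y=1/c+N$ and $(\gamma_x/\gamma_y)N=N$.

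Secondly, we verify (H2). For $p+h$ in the box let $s=g(p+h)-c=h_1+c(e^{h_2}-1)$. Then $|s-h_1-ch_2|\le2h_2^2$ and $|s|\le4\|h\|$. We have
\begin{equation}\label{increment}
F(p+h)-F(p)=\ell h_1+\ell ch_2+R(h)+N,
\end{equation}
where
\[
R(h)=\big[h_1^2+\ell(s-h_1-ch_2)\big]+\big[w(c+s)-w(c)-\ell s\big].
\]
The first bracket is at most $\|h\|^2$ in absolute value. Given $\eta>N$, take $\delta$ from \eqref{expansion} for $\eta/8$. If $4\|h\|<\delta$, the second bracket lies in $[-\eta\|h\|/2,\eta\|h\|/2]+N$. By \eqref{stable},
\begin{equation}\label{remainder}
|R(h)|/\|h\|<\eta\qquad\text{whenever }N<\|h\|<\tfrac14\min(\delta,\eta,1).
\end{equation}
Restricting \eqref{increment} to the axes and using \eqref{stable} and Remark \ref{limits}, we obtain
\[
F_x=\ell+N,\qquad F_y=\ell c+N .
\]
For $h\neq0$ put $E_i(h)=\pm(R(h)+N)/\|h\|$, with the plus sign if $h_i\ge0$ and the minus sign otherwise, and put $E_i(0)=N$. The weights $|h_i|/\|h\|$ are non-negative and add up to $1$, so
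\[
E_1(h)h_1+E_2(h)h_2=R(h)+N=F(p+h)-F(p)-F_xh_1-F_yh_2 .
\]
If $h_1\notin N$, then $E_i(h)=\pm R(h)/\|h\|+N$. By \eqref{remainder} and Remark \ref{limits}, both mixed limits equal $N$. This proves (H2).

Thirdly, $(\gamma_x/\gamma_y)F_y=(1/c+N)(\ell c+N)=\ell+N$, so $L=N$. It is stable for $M=N$ and equals $\Nt(F(p))$. At every feasible point $F(x,y)=x^2+w(c)+N$, so $p$ is even a global $L$-minimizer. This proves (H3).

Finally, the conditions \eqref{lagrange} read $\ell-\lambda+N\subseteq N$ and $c(\ell-\lambda)+N=N$. So the set of multipliers at level $c$ is exactly $\ell+N=\Lambda(c)$. It is non-empty, hence we have a Lagrange family. A multiplier function on an interval is a representative of $\Lambda$ there, and Proposition \ref{primitive}(b) excludes it.

(c) By Theorem \ref{dichotomy}(c) there is a function with $\lambda(c)\in\Lambda(c)+N'$. Then $\ell-\lambda(c)+N$ and $c(\ell-\lambda(c))+N$ are contained in $N'$.

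The last assertion follows from (a), and from (b) with $N=K$ and $r=1$.
\end{proof}

\begin{example}
Let $\omega$ be unlimited, $N=S_\omega$ and $r=e^{-\omega}$. By Example \ref{Somega}, part (b) applies. For the objective \eqref{objective}, the minimizer $(0,\ln c)$ is a standard analytic function of the budget $c$. The optimal value $w(c)+N$ has a representative and is $N$-differentiable at every budget, and its derivative is exactly the set of multipliers. Nevertheless there is no price function on any closed range of budgets of length $e^{-\omega}$.
\end{example}

\begin{remark}
The representative of \eqref{objective} is external, as \cite[Convention 2.13]{TB} allows. We do not know whether part (b) can be achieved with an objective which has an internal representative.
\end{remark}

\end{document}
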